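# CARE: Cached Alignment with Range-Based Expiry for Federated Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Conflict-resolved aggregation chooses a global update that is positively aligned with the clients' updates. The convergence theorem of CRAFT, and the faster rate later proved for FedPCD, require all $N$ clients to participate in every round. We show that CRAFT can diverge when clients are sampled, and we propose CARE (Cached Alignment with Range-based Expiry) to repair it. CARE keeps each upload as a constraint until the model has traveled a distance proportional to the norm of that upload. With any number $m\ge1$ of sampled clients and alignment margin $\gamma$, the average squared gradient norm after $T$ rounds is

$$
\mathcal O\!\left(\frac{1}{\gamma^2T}\Big(1+\frac{\log (mT/\delta)}{\gamma^2m}\Big)\right)
$$

with probability $1-\delta$. The bound has no explicit dependence on $N$ or the dimension, has no local-drift term, and does not need bounded gradients. CARE also protects absent clients: the weighted sum of all client loss increases can be made an arbitrarily small fraction of the initial gap. If its constraints become infeasible, CARE stops at an approximately Pareto-stationary model. For the client-wise stationarity measure that we bound, the rate is optimal among zero-respecting methods once $m\ge\gamma^{-2}\log(mT/\delta)$.

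## 1 Introduction

Federated learning (FL) [3] trains one model on data held by many clients. When the data are heterogeneous, an averaged update can help some clients and hurt others.

Wang, Liu and Thuerey [1] address this with CRAFT, which projects a reference direction onto a set of alignment constraints. Their main theorem [1, Theorem A.4] gives

$$
\frac1T\sum_{t<T}\|\nabla F(\theta_t)\|^2=\mathcal O(T^{-1/2})+\mathcal O\big(\eta_l(K_{\max}-1)\big),
$$

where $\eta_l$ is the local learning rate and $K_{\max}$ is the largest number of local steps. It assumes bounded gradients, feasible constraints, bounded global updates, and full participation. Irshaid, Varam and AlHajri [2] have since proved an $\mathcal O(1/T)$ rate for a related method, FedPCD, under a uniform alignment margin and again with full participation.

Both methods are evaluated with at most a tenth of the clients active, and neither theorem covers that setting. An update aligned with the sampled clients can conflict with the others, and a few rarely seen clients can carry most of the gradient.

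In this paper, we propose CARE (**C**ached **A**lignment with **R**ange-based **E**xpiry). It rests on the observation that a large gradient of a smooth loss keeps its direction over a long distance. The clients that are most costly to miss are therefore the ones whose constraints stay valid longest. Our contributions are as follows.

- **A fast rate under partial participation.** Under the alignment condition of [1, 2], CARE converges at rate $\widetilde{\mathcal O}(1/T)$ even with one client per round. The sampling cost depends on the margin instead of the population size. The theorem itself assumes only smoothness and a lower bound on the objective; alignment is needed only to rule out an early stop.
- **Common descent for absent clients.** We bound the total loss increase over all clients and all rounds, although the server enforces only $\widetilde{\mathcal O}(m+\gamma^{-2})$ constraints at a fixed tolerance.
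- **A lower bound and a counterexample.** We show that the leading term is optimal, even against methods with full participation and unlimited local computation. We also give a logistic regression problem on which sampled CRAFT diverges for all learning rates.

## 2 Related work

**Conflict mitigation.** CRAFT builds on the linear alignment system of ConFIG [4]. The closest result to ours is [2, Theorem 4.1]. Its proof also uses a relative bound on local drift and the average client gradient norm, and we claim neither device as new. Table 1 compares the guarantees.

| Method | Participation | Bounded gradients | Bound on $\frac1T\sum_t\Vert\nabla F(\theta_t)\Vert^2$ |
|---|---|---|---|
| CRAFT [1] | full | needed | $\gamma^{-1}\big(T^{-1/2}+\eta_l(K_{\max}-1)\big)$ |
| FedPCD [2] | full | not needed | $\gamma^{-3}T^{-1}$ |
| **CARE** | any $m\ge1$ | not needed | $\gamma^{-2}T^{-1}\big(1+\frac{\log(mT/\delta)}{\gamma^2m}\big)$ |

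*Table 1: Stated guarantees at margin $\gamma$ with tuned server learning rates. Other problem constants are omitted.*

**Stored updates.** FedFV [5], FedLF [6] and FedPCD reuse past updates to represent absent clients. GEM [7] similarly projects onto constraints from earlier tasks. FedPCD keeps updates for a fixed number of rounds and sets that number to zero in its analysis. Client-specific memory lengths are studied in [8]. In CARE, the lifetime of a constraint is set by the norm of the upload.

**Partial participation.** Without alignment, variance reduction gives $1/T$ rates with a factor that grows with the population, such as $(N/m)^{2/3}$ for SCAFFOLD [9] and $\sqrt N/m$ for PAGE [10]. Under bounded gradient and Hessian dissimilarity, [11] obtains the population-free rate $T^{-2/3}$. Population-free $1/T$ rates hold under strong growth [12, 13], and [14] treats growth conditions on moments of order $p>1$. Alignment controls only the first moment. For example, if just one of $N$ equally weighted clients has a nonzero gradient, the margin is $1$, but $\sum_i\rho_i\|\nabla f_i\|^p=N^{p-1}\|\nabla F\|^p$. None of these methods enforces alignment.

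**Proof techniques.** Our generalization lemma combines double sampling [15], the perceptron argument [16], and the enumeration of mistake patterns from [17]. It is a uniform martingale bound of the kind studied in [18]. Our learning rate resembles the threshold in priority sampling [19]. The lower bound adapts the chain of [20], split between two clients as in [21].

## 3 Problem setup and preliminaries

### 3.1 Federated optimization

The objective is $F(\theta)=\sum_{i=1}^N\rho_if_i(\theta)$ on $\mathbb R^d$, where the weights $\rho_i>0$ sum to one. Write $\rho_{\min}=\min_i\rho_i$. In round $t$, the server draws clients $I_{t,1},\dots,I_{t,m}$ from $\rho$. All draws are independent.

**Client-side.** As in the theorems of [1, 2], client $i$ takes $K_i\ge1$ gradient steps $\theta^{k+1}=\theta^k-\eta_l\nabla f_i(\theta^k)$ from the broadcast model $\theta^0=\theta$. It uploads

$$
v_i(\theta):=\frac{\theta-\theta^{K_i}}{\eta_lK_i}=\frac1{K_i}\sum_{k<K_i}\nabla f_i(\theta^k).
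$$

We write $v_i^t=v_i(\theta_t)$, and $u_i^t=v_i^t/\|v_i^t\|$ when $v_i^t\ne0$. These vectors are defined for all clients, but only sampled clients compute them.

**Server-side.** The server chooses $g_t$ with $\|g_t\|\le1$ and a learning rate $\eta_t\ge0$, and sets $\theta_{t+1}=\theta_t-\eta_tg_t$. With $\ell_t:=\sum_{s<t}\eta_s$, we have $\|\theta_t-\theta_s\|\le\ell_t-\ell_s$ for $s\le t$.

### 3.2 Alignment, stationarity, and harm

**Alignment.** A model $\theta$ is *$\gamma$-aligned* if some $w$ with $\|w\|\le1$ satisfies

$$
\langle v_i(\theta),w\rangle\ge\gamma\|v_i(\theta)\|\qquad\text{for all }i.
$$

The theorem of [1] assumes that, at every iterate, the equations $\langle u_i^t,g\rangle=\rho_i$ are solved by an update of norm at most $G$. This implies $\gamma$-alignment with $\gamma=\rho_{\min}/G$. The margin assumption of [2] also implies it.

The corresponding quantity for true gradients is

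$$
\mu(\theta):=\max_{\|w\|\le1}\ \min_{i:\nabla f_i(\theta)\ne0}\frac{\langle\nabla f_i(\theta),w\rangle}{\|\nabla f_i(\theta)\|},
$$

with $\mu(\theta)=1$ if all gradients vanish. Otherwise, by the minimax theorem, $\mu(\theta)$ is the smallest norm of a convex combination of the normalized gradients. A small value thus means approximate Pareto stationarity.

**Stationarity and harm.** We measure progress and harm to clients by

$$
A_t:=\sum_i\rho_i\|\nabla f_i(\theta_t)\|,\qquad
\mathrm{Harm}_n:=\sum_{t<n}\sum_i\rho_i\big(f_i(\theta_{t+1})-f_i(\theta_t)\big)_+ .
$$

Note that $A_t\ge\|\nabla F(\theta_t)\|$. The harm counts every loss increase of every client, sampled or not, and gives no credit for decreases.

## 4 The CARE framework

CARE has two parameters: a margin $\gamma\in(0,1]$ and an integer rank $B$.

### 4.1 Cached alignment constraints

The *range* of the upload $v_i^s$ is

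$$
r_i^s:=\frac{\gamma\|v_i^s\|}{32L},
$$

where $L$ is the smoothness constant. A draw stays in the cache until its range is used up:

$$
\mathcal C_t:=\big\{(s,j):\ s\le t,\ \ r^s_{I_{s,j}}>\ell_t-\ell_s\big\}. \tag{4.1}
$$

In particular, $\mathcal C_t$ contains every nonzero upload of round $t$. The admissible updates are

$$
\mathcal G_t:=\big\{g:\ \|g\|\le1,\ \ \langle u^s_{I_{s,j}},g\rangle\ge\tfrac34\gamma\ \text{ for all }(s,j)\in\mathcal C_t\big\}. \tag{4.2}
$$

### 4.2 Conflict resolution via correction

We keep the targets and reference of CRAFT, divided by $G:=\rho_{\min}/\gamma$. The reference is $\hat g_t=g_{t-1}/(G\|g_{t-1}\|)$, or zero if this is undefined. The update is

$$
g_t=\arg\min_{g\in\mathcal G_t}\|g-\hat g_t\|^2\quad\text{s.t.}\quad\langle u_i^t,g\rangle=\rho_i/G\ \text{ for all sampled }i\text{ with }v_i^t\ne0. \tag{4.3}
$$

If (4.3) is infeasible, the server drops the equalities. If $\mathcal G_t$ itself is empty, it stops.

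Our analysis uses only $g_t\in\mathcal G_t$. It therefore also covers other targets, layer-wise equalities, and other references, such as the averaged update used in [2].

### 4.3 Choice of the server learning rate

The *priority* of a cached draw is its range divided by its age. We set

$$
\eta_t:=\text{the $B$-th largest of the numbers }\ \frac{r^s_{I_{s,j}}}{t-s+1},\quad(s,j)\in\mathcal C_t, \tag{4.4}
$$

and $\eta_t:=0$ if $|\mathcal C_t|<B$.

**Algorithm 1: CARE.** For $t=0,\dots,T-1$:

1. Draw $m$ clients, broadcast $\theta_t$, and collect their uploads.
2. Update the cache by (4.1).
3. If $\mathcal G_t=\emptyset$, stop and return $\theta_t$.
4. Compute $g_t$ as in Section 4.2 and $\eta_t$ by (4.4).
5. Set $\theta_{t+1}=\theta_t-\eta_tg_t$.

### 4.4 Communication, memory, and computational cost

**Communication.** Each sampled client uploads one vector and keeps no state.

**Server-side memory.** The cache never holds more than $m+12B\lceil\log_2T\rceil$ vectors (Proposition A.11).

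**Server-side computation.** Problem (4.3) is a convex program whose solution lies in the span of the cache and the reference. Unlike the CRAFT update, it has no closed form in general.

### 4.5 Theoretical analysis

Appendix A contains the formal statements and proofs. To summarize them, let

$$
\Delta:=F(\theta_0)-F^\star,\qquad \sigma_0^2:=\sum_i\rho_i\|\nabla f_i(\theta_0)\|^2,\qquad\Delta_0:=\Delta+\gamma\sigma_0^2/L,
$$

where $F^\star$ is a lower bound on $F$. We have $\Delta_0\le3\Delta$ if $\mu\ge\gamma$ everywhere, and also if the losses are nonnegative and $F^\star=0$ (Proposition A.12).

Suppose that $\eta_lL(K_{\max}-1)\le\gamma/16$ and that the visited models are $\gamma$-aligned. With $B=\Theta(m+\gamma^{-2}\log(2mT/\delta))$, Theorem A.4 gives

$$
\frac1T\sum_{t<T}\|\nabla F(\theta_t)\|^2\le\frac1T\sum_{t<T}A_t^2
=\mathcal O\!\left(\frac{L\Delta_0}{\gamma^2T}\Big(1+\frac{\log(2mT/\delta)}{\gamma^2m}\Big)\right) \tag{4.5}
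$$

with probability at least $1-\delta$. For any $\alpha\in(0,1]$, increasing $B$ and this bound by a factor $\mathcal O(\alpha^{-2})$ also gives $\mathrm{Harm}_T\le\alpha\Delta_0$.

Without alignment, the same bounds hold for the sums over all completed rounds, and CARE can stop only at a model with $\mu<\gamma$.

## 5 Conclusions and limitations

Norm-dependent lifetimes extend the convergence theory of conflict-resolved aggregation to sampled clients. They give a $\widetilde{\mathcal O}(1/T)$ rate and control the harm to absent clients, with no explicit dependence on the population size.

Several limitations remain. First, uniform alignment is a strong condition, here as in [1, 2], since it drives all client gradients toward zero. The margin can also shrink with $N$, and when $\gamma^{-2}>\sqrt N$ the sampling factor of PAGE is smaller than ours. Second, we do not know whether the factor $\log(mT/\delta)/(\gamma^2m)$ is necessary. Third, we use exact local gradients and independent sampling. Finally, our constants are large and unoptimized, and we report no experiments.

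# Appendix

- Appendix A: Technical details of the theoretical analysis.
- Appendix B: Optimality of the rate, and divergence of sampled CRAFT.

## A Technical details of the theoretical analysis

We discuss feasibility, prove the main bound, and then treat constant learning rates, the cache size, and the initial gap.

Throughout, $g_t\in\mathcal G_t$ may be any function of the draws up to round $t$. Let $T_*\le T$ be the number of completed rounds. For the analysis, we continue drawing clients after a stop and set $\eta_t=0$.

### A.1 Feasibility and the stopping rule

The following statement uses the conditions of Section A.2.1 and the deterministic Lemma A.6, whose proof does not depend on it.

**Proposition A.1 (Feasibility).** *Every vector $w$ witnessing that $\theta_t$ is $\frac78\gamma$-aligned belongs to $\mathcal G_t$. If CARE stops at $\theta_t$, then $\theta_t$ is not $\gamma$-aligned and $\mu(\theta_t)<\gamma$.*

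*Proof.* By (A.5), each cached direction is within $\gamma/8$ of the current direction of the same client. This proves the first claim, and hence that CARE does not stop at a $\gamma$-aligned model.

By (A.3), $v_i^t$ is nonzero exactly when $\nabla f_i(\theta_t)$ is, and their directions differ by at most $\gamma/8$. Hence $\mu(\theta_t)\ge\gamma$ implies $\frac78\gamma$-alignment, which also rules out a stop. ∎

**Relation to CRAFT.** Under full participation and the hypotheses of [1], the CRAFT update divided by $G$ is such a witness, so the cached constraints do not alter it. The same holds for layer-wise CRAFT, whose block equalities give $\langle v_i,g\rangle=\rho_i\sum_q\|v_i^q\|\ge\rho_i\|v_i\|$, where $q$ indexes the layers. Our bounds thus also apply to these unmodified directions, with the server simulating the draws for an arbitrarily large $m$.

### A.2 Convergence analysis for CARE

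#### A.2.1 Assumptions

**Assumption A.2 ($L$-smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption A.3 (Lower-bounded objective).** $F\ge F^\star$ on $\mathbb R^d$.

We also require throughout that the local learning rate satisfies

$$
\eta_lL(K_{\max}-1)\le\gamma/16. \tag{A.1}
$$

Up to a constant factor, this is the whole range in which the theorem of [1] is informative. If gradients are bounded by $G_f$, its drift term is at least $G_f^2\,\eta_lL(K_{\max}-1)/(2\gamma)$, whereas $G_f^2$ is a trivial bound.

#### A.2.2 Main results

Fix integers $m,T\ge1$, numbers $\gamma,\alpha\in(0,1]$, and $\delta\in(0,1)$. Define

$$
\Lambda:=\log\frac{64mT^3}{\delta},\qquad
\omega:=1+\frac{2^{17}\Lambda}{\alpha\gamma^2m},\qquad
B:=\Big\lceil\frac{20m\omega}{\alpha}\Big\rceil,\qquad\beta:=\frac Bm .
$$

**Theorem A.4 (Convergence bound for CARE).** *Suppose Assumptions A.2–A.3 and (A.1) hold. With probability at least $1-\delta$, Algorithm 1 satisfies*

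$$
\sum_{t<T_*}A_t^2\le2^{25}\,\frac{\beta L\Delta_0}{\gamma^2}
\qquad\text{and}\qquad \mathrm{Harm}_{T_*}\le\alpha\Delta_0. \tag{A.2}
$$

Taking $\alpha=1$ and applying Proposition A.1 gives the rate stated in Section 4.5.

**Corollary A.5 (Rate under partial participation).** *With probability at least $1-\delta$, either (4.5) holds, or CARE stops at a model that is not $\gamma$-aligned and has $\mu<\gamma$.*

**Sketch of the proof.** Lemma A.6 shows that cached directions remain accurate. Lemma A.7 shows that any update satisfying sampled constraints nearly satisfies their population counterparts. A client with a large gradient has had proportionally many chances to enter the cache, and Lemma A.8 turns this into a norm-weighted common-descent certificate. Lemma A.9 shows that the learning rate tracks $A_t$. We then telescope the objective values and use a maximal inequality to handle the variation of the learning rate.

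We use the notation

$$
\kappa:=\frac\gamma{16},\quad\lambda:=\frac{32L}\gamma,\quad R_t:=\sum_i\rho_ir_i^t,\quad s_0^2:=\sum_i\rho_i(r_i^0)^2,\quad
M_t:=\max_{0\le s\le t}\frac{\eta_s+\dots+\eta_t}{t-s+1}.
$$

Thus $\|v_i^t\|=\lambda r_i^t$ and $M_t\ge\eta_t$.

**Lemma A.6 (Local drift and staleness).** *For all $i$, $\theta$, and $s\le t$,*

$$
\|v_i(\theta)-\nabla f_i(\theta)\|\le\kappa\|\nabla f_i(\theta)\|, \tag{A.3}
$$

$$
|r_i^t-r_i^s|\le\kappa(\ell_t-\ell_s). \tag{A.4}
$$

*Moreover,*

$$
r_i^s>\ell_t-\ell_s\quad\Longrightarrow\quad v_i^t\ne0\ \text{ and }\ \|u_i^t-u_i^s\|\le\gamma/8. \tag{A.5}
$$

*Proof.* Put $q=\eta_lL$. For $k<K_i$ we have $qk\le\kappa$, so $(1+q)^k\le1+2qk\le2$. Smoothness gives $\|\nabla f_i(\theta^{k+1})-\nabla f_i(\theta^k)\|\le q\|\nabla f_i(\theta^k)\|$. By induction,

$$
\|\nabla f_i(\theta^k)-\nabla f_i(\theta)\|\le\big((1+q)^k-1\big)\|\nabla f_i(\theta)\|\le2qk\|\nabla f_i(\theta)\|.
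$$

Averaging over $k<K_i$ proves (A.3).

Two local trajectories separate by a factor of at most $(1+q)^k\le2$, so $v_i$ is $2L$-Lipschitz. Hence $\|v_i^t-v_i^s\|\le\kappa\lambda(\ell_t-\ell_s)$, which gives (A.4). If $r_i^s>\ell_t-\ell_s$, this bound is less than $\kappa\|v_i^s\|$. Then (A.5) follows from $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|a\|$. ∎

By (A.3) and $\kappa\le1/16$,

$$
\tfrac12A_t\le\lambda R_t\le2A_t,\qquad
\lambda s_0^2\le\frac{\gamma\sigma_0^2}{16L},\qquad
R_0^2\le s_0^2\le\frac{\Delta_0}{256L}. \tag{A.6}
$$

The update $g_t$ depends on the same draws that constrain it. We therefore need a bound that holds uniformly over updates.

**Lemma A.7 (Generalization of sampled constraints).** *Let $I_1,\dots,I_n$ be independent draws from $\rho$, with $n\le mT$. For each $j$, let $\zeta_j$ map clients to unit vectors or to $0$, and let it be determined by $I_1,\dots,I_{j-1}$. Put $z_j=\zeta_j(I_j)$. Call $g$ consistent if $\|g\|\le1$ and $\langle z_j,g\rangle\ge\frac34\gamma$ whenever $z_j\ne0$. With probability at least $1-6ne^{-\Lambda}$, every consistent $g$ satisfies*

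$$
\sum_{j=1}^n\ \sum_{i:\zeta_j(i)\ne0}\rho_i\Big(\frac\gamma2-\langle\zeta_j(i),g\rangle\Big)_+\le\frac{256\Lambda}\gamma .
$$

*Proof.* Put $c=\frac34\gamma$ and $\xi=3ne^{-\Lambda}\le1/3$. Fix an integer $q\ge1$. Say that a vector $z$ *violates* $g$ if $z\ne0$ and $\langle z,g\rangle\le c-2/\sqrt q$. Take an independent copy $I_1',\dots,I_n'$ of the draws, and put $z_j'=\zeta_j(I_j')$.

*Step 1: a finite family of predictors.* There are at most $(3n)^q$ words in $\{0,+,-\}^n$ with at most $q$ nonzero letters. A word defines $x_1=0$ and

$$
x_{j+1}=x_j,\qquad x_{j+1}=x_j+z_j/\sqrt q,\qquad\text{or}\qquad x_{j+1}=x_j-z_j'/\sqrt q,
$$

according to whether its $j$-th letter is $0$, $+$, or $-$. Let $X_j$ indicate that $z_j\ne0$ and $\langle z_j,x_j\rangle\le c-1/\sqrt q$. Define $X_j'$ in the same way from $z_j'$.

Given both sequences of draws before index $j$, the variables $X_j$ and $X_j'$ are independent Bernoulli variables with a common mean $p$. The conditional mean of $(3/2)^{X_j'}(1/2)^{X_j}$ is therefore $(1+p/2)(1-p/2)\le1$. By Markov's inequality and a union bound, with probability at least $1-\xi^q$ all these words satisfy

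$$
\log(3/2)\sum_jX_j'\le\log2\sum_jX_j+q\Lambda. \tag{A.7}
$$

*Step 2: a word for each consistent update.* Given a consistent $g$, choose the letters in order. Use $+$ if $X_j=1$. Otherwise, use $-$ if $z_j'$ violates $g$ and $X_j'=0$. In all other cases use $0$.

For a letter $+$ we have $\langle z_j,g-x_j\rangle\ge1/\sqrt q$. For a letter $-$ we have $\langle z_j',x_j-g\rangle\ge1/\sqrt q$. In both cases

$$
\|x_{j+1}-g\|^2\le\|x_j-g\|^2-1/q.
$$

Since $\|x_1-g\|\le1$, the word has at most $q$ nonzero letters. In particular, $\sum_jX_j\le q$.

Let $V(g)$ be the number of indices $j$ for which $z_j'$ violates $g$. Each such index has $X_j'=1$ or a nonzero letter. On the event (A.7), using $\Lambda\ge2$, we get

$$
V(g)\le q+\frac{q\log2+q\Lambda}{\log(3/2)}\le4q\Lambda\qquad\text{for every consistent }g. \tag{A.8}
$$

*Step 3: removing the second sample.* Put $\bar V_q(g)=\sum_j\rho\{i:\zeta_j(i)\text{ violates }g\}$. Let $\mathcal E_q$ be the event that some consistent $g$ has $\bar V_q(g)>8q\Lambda$. It depends only on $I_1,\dots,I_n$. For each of the finitely many outcomes in $\mathcal E_q$, fix such a $g$.

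Conditionally on that outcome, $V(g)$ is a sum of independent Bernoulli variables with mean $\bar V_q(g)\ge16$. By Chebyshev's inequality, it exceeds half its mean with probability at least $3/4$, and then (A.8) fails. Hence $\Pr(\mathcal E_q)\le\frac43\xi^q$, and $\sum_{q\ge1}\Pr(\mathcal E_q)\le2\xi$.

Suppose no $\mathcal E_q$ occurs. For $\varepsilon\in(0,2]$, take $q=\lceil4/\varepsilon^2\rceil\le8/\varepsilon^2$. Then every consistent $g$ satisfies

$$
\sum_j\rho\{i:\zeta_j(i)\ne0,\ \langle\zeta_j(i),g\rangle\le c-\varepsilon\}\le64\Lambda/\varepsilon^2.
$$

Integrating over $\varepsilon\in[\gamma/4,2]$ proves the lemma. ∎

Next define the population's alignment deficit and the tail of the initial ranges:

$$
E_t:=\sum_i\rho_i\Big(\frac\gamma4\|\nabla f_i(\theta_t)\|-\langle\nabla f_i(\theta_t),g_t\rangle\Big)_+,\qquad
D(y):=\sum_i\rho_i(r_i^0-y)_+ .
$$

The function $D$ is nonincreasing, and $\int_0^\infty D(y)\,dy=s_0^2/2$.

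**Lemma A.8 (Common-descent certificate).** *Fix $t<T$ and a deterministic $\tau>0$. With probability at least $1-6mTe^{-\Lambda}$, if $t<T_*$ and $\tau\ge2M_t$, then*

$$
E_t\le\lambda\Big(\frac{512\Lambda\tau}{\gamma m}+2D\big((t+1)\tau\big)\Big).
$$

*This holds for any rule that determines each $\eta_s$ from the draws up to round $s$.*

*Proof.* Apply Lemma A.7 to the draws of rounds $0,\dots,t$. For a draw in round $s$, let $\zeta(i)=u_i^s$ if $r_i^s>(t-s)\tau$, and let $\zeta(i)=0$ otherwise. This map is determined before round $s$.

Suppose $\tau\ge2M_t$. Then $\ell_t-\ell_s\le(t-s)\tau$ for all $s\le t$. Every draw with a nonzero image is therefore cached, so $g_t$ is consistent.

For a client with $r_i^t>0$, put $\phi_i=(\frac38\gamma-\langle u_i^t,g_t\rangle)_+\le2$. For other clients put $\phi_i=0$. If $0\le k\le t$ and $k<r_i^t/(2\tau)$, then (A.4) gives

$$
r_i^{t-k}\ge r_i^t-\kappa k\tau>k\tau\ge\ell_t-\ell_{t-k}.
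$$

So client $i$ has a nonzero image in round $t-k$, and (A.5) gives $(\gamma/2-\langle u_i^{t-k},g_t\rangle)_+\ge\phi_i$. There are at least $\min\{t+1,r_i^t/(2\tau)\}$ such values of $k$. Lemma A.7 therefore yields

$$
\sum_i\rho_i\min\{2(t+1)\tau,\ r_i^t\}\,\phi_i\le\frac{512\Lambda\tau}{\gamma m}.
$$

Also, $(r_i^t-2(t+1)\tau)_+\le(r_i^0-(t+1)\tau)_+$ by (A.4). Hence

$$
\sum_i\rho_ir_i^t\phi_i\le\frac{512\Lambda\tau}{\gamma m}+2D\big((t+1)\tau\big).
$$

Finally, (A.3) gives

$$
\langle\nabla f_i(\theta_t),g_t\rangle\ge\big(\tfrac38\gamma(1-\kappa)-\kappa\big)\|\nabla f_i(\theta_t)\|-\lambda r_i^t\phi_i\ge\tfrac\gamma4\|\nabla f_i(\theta_t)\|-\lambda r_i^t\phi_i.
$$

Thus $E_t\le\lambda\sum_i\rho_ir_i^t\phi_i$, which proves the claim. ∎

Let $r^*$ be the nonincreasing rearrangement of $i\mapsto r_i^0$ under $\rho$, extended by zero beyond $1$. Put $W(p)=\int_0^pr^*$. Then $\int_0^\infty(r^*)^2=s_0^2$, and $\sum_{i\in\mathcal H}\rho_ir_i^0\le W(\rho(\mathcal H))$ for every set $\mathcal H$ of clients.

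**Lemma A.9 (The learning rate tracks the gradients).** *Fix a deterministic $h>0$ and let $\Gamma=\{h,2h,\dots,4Th\}$. With probability at least $1-40T^3e^{-\Lambda}$, the following hold for all $t<T_*$ and $\tau\in\Gamma$.*

*(a) If $\ell_t\le4Th$ and $\tau\le\eta_t$, then $\tau\le8R_t/\beta$.*

*(b) If $\tau>M_t$, then $R_t\le8\beta\tau+2W\big(3\beta/(t+1)\big)$.*

*Proof.* Fix $t<T$, $\tau\in\Gamma$, and $y\in\Gamma\cup\{0\}$. Say that client $i$ *qualifies* in round $s\le t$ if

$$
r_i^s\ge\max\{(t-s+1)\tau,\ y-\ell_s\}.
$$

This is determined before round $s$. Let $\nu$ be the number of qualifying draws, and put $\bar\nu=m\sum_{s\le t}\rho\{i\text{ qualifies in round }s\}$.

A Bernoulli variable $X$ of mean $p$ satisfies $\mathbb Ee^X\le e^{2p}$ and $\mathbb Ee^{-X}\le e^{-p/2}$. Successive conditioning shows that $e^{\nu-2\bar\nu}$ and $e^{\bar\nu/2-\nu}$ have mean at most one. There are at most $20T^3$ triples $(t,\tau,y)$. With the stated probability, all of them satisfy

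$$
\nu\le2\bar\nu+\Lambda,\qquad\bar\nu\le2\nu+2\Lambda .
$$

We work on this event and use $B\ge2\Lambda$ and $\beta\ge1$.

(a) Take $y=h\lfloor\ell_t/h\rfloor$. The $B$ cached draws of highest priority qualify, so $\nu\ge B$ and $\bar\nu\ge B/4$.

If client $i$ qualifies in round $s$, then $\ell_t-\ell_s\le(y-\ell_s)+h\le2r_i^s$. By (A.4),

$$
r_i^t\ge r_i^s/2\ge(t-s+1)\tau/2.
$$

So client $i$ qualifies in at most $2r_i^t/\tau$ rounds. Hence $B/4\le\bar\nu\le2mR_t/\tau$, which is (a).

(b) Take $y=0$. Since $\tau>M_t$, we have $\ell_t-\ell_s<(t-s+1)\tau$. Every qualifying draw is therefore cached and has priority at least $\tau>\eta_t$. Thus $\nu<B$ and $\bar\nu\le3B$.

By (A.4), client $i$ qualifies in round $s$ whenever $r_i^t\ge2(t-s+1)\tau$. Consequently,

$$
\sum_i\rho_i\min\big\{t+1,\ \lfloor r_i^t/(2\tau)\rfloor\big\}\le3\beta.
$$

Let $\mathcal H=\{i:r_i^t\ge2(t+1)\tau\}$. The clients outside $\mathcal H$ contribute at most $2\tau(3\beta+1)\le8\beta\tau$ to $R_t$. The set $\mathcal H$ has weight at most $3\beta/(t+1)$, and its members satisfy $r_i^t\le2r_i^0$ by (A.4). This proves (b). ∎

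We also need two classical inequalities. The one-sided Hardy–Littlewood maximal inequality [22] states that, for any nonnegative sequence $(\eta_t)$ and any $n$,

$$
\sum_{t<n}M_t^2\le4\sum_{t<n}\eta_t^2. \tag{A.9}
$$

Hardy's inequality [23, Theorem 327] states that $\int_0^\infty(W(p)/p)^2dp\le4\int_0^\infty(r^*)^2$. Since $W$ is nondecreasing, it implies

$$
\sum_{t\ge0}W\Big(\frac{3\beta}{t+1}\Big)^2\le\int_0^\infty W\Big(\frac{3\beta}x\Big)^2dx=3\beta\int_0^\infty\frac{W(p)^2}{p^2}\,dp\le12\beta s_0^2. \tag{A.10}
$$

*Proof of Theorem A.4.* If $\Delta_0=0$, all uploads vanish and the model never moves. Otherwise define $h>0$ by

$$
Th^2=\frac{\Delta_0}{L\beta}.
$$

Apply Lemma A.9 with this $h$. Apply Lemma A.8 at every level $2\tau/\alpha$ with $\tau\in\Gamma$, for every $t<T$. The total failure probability is at most $(40+24m)T^3e^{-\Lambda}\le\delta$. The rest of the proof is deterministic on the complementary event.

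*Step 1: descent.* For $n\le T_*$, put

$$
Y_n=\sum_{t<n}\eta_t^2,\qquad Z_n=\sum_{t<n}\Big(\eta_tE_t+\frac L2\eta_t^2\Big).
$$

Smoothness gives $f_i(\theta_{t+1})-f_i(\theta_t)\le-\eta_t\langle\nabla f_i(\theta_t),g_t\rangle+L\eta_t^2/2$. Summing over clients and rounds, first directly and then after taking positive parts, gives

$$
\frac\gamma4\sum_{t<n}\eta_tA_t\le\Delta+Z_n,\qquad\mathrm{Harm}_n\le Z_n. \tag{A.11}
$$

*Step 2: the total deficit.* Suppose $\eta_t\le3Th$ for all $t<n$. For each such $t$, choose $\tau_t\in\Gamma$ with $M_t<\tau_t\le M_t+h$. Since $(t+1)\tau_t\ge\ell_{t+1}$, Lemma A.8 at level $2\tau_t/\alpha$ gives

$$
E_t\le\frac{2^{15}L\Lambda}{\alpha\gamma^2m}\,\tau_t+2\lambda D(2\ell_{t+1}/\alpha).
$$

By Cauchy–Schwarz and (A.9),

$$
\sum_{t<n}\eta_t\tau_t\le2Y_n+\tfrac12(Y_n+Th^2).
$$

Since $D$ is nonincreasing and $\eta_t=\ell_{t+1}-\ell_t$,

$$
\sum_{t<n}\eta_tD(2\ell_{t+1}/\alpha)\le\int_0^\infty D(2y/\alpha)\,dy=\frac{\alpha s_0^2}4 .
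$$

Together with (A.6), these bounds yield

$$
Z_n\le L\omega(Y_n+Th^2)+\frac{\alpha\gamma\sigma_0^2}{32L}. \tag{A.12}
$$

*Step 3: the sum of squared learning rates.* We prove by induction on $n\le T_*$ that

$$
Y_n\le7Th^2,\qquad\text{and}\qquad\eta_t\le8R_t/\beta+h\le3Th\ \text{ for all }t<n. \tag{A.13}
$$

This is trivial for $n=0$. Assume it for some $n<T_*$. Then $\ell_n\le\sqrt{TY_n}\le3Th$. By (A.6), $R_0\le h\sqrt{\beta T}/16$, so (A.4) gives

$$
8R_n/\beta\le8(R_0+\kappa\ell_n)/\beta\le2Th.
$$

The grid $\Gamma$ therefore has a point in $(8R_n/\beta,\ 8R_n/\beta+h]$. By Lemma A.9(a), this point exceeds $\eta_n$. This proves the second part of (A.13) for $n+1$.

For $t\le n$, (A.6) now gives $\frac\gamma4A_t\ge4LR_t\ge\frac12L\beta(\eta_t-h)$. Also, $\eta_t(\eta_t-h)\ge\frac12(\eta_t^2-h^2)$. Substituting into (A.11), and using (A.12) and $\omega\le\beta/20$, we obtain

$$
\frac{L\beta}4(Y_{n+1}-Th^2)\le\Delta_0+\frac{L\beta}{20}(Y_{n+1}+Th^2).
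$$

Since $\Delta_0=L\beta Th^2$, this gives $Y_{n+1}\le6.5\,Th^2$ and completes the induction.

*Step 4: conclusion.* By (A.11)–(A.13) and $\omega\le\alpha\beta/20$,

$$
\mathrm{Harm}_{T_*}\le\tfrac8{20}\alpha\Delta_0+\tfrac1{32}\alpha\Delta_0\le\alpha\Delta_0.
$$

Next, (A.9) and (A.13) give $\sum_{t<T_*}\tau_t^2\le8Y_{T_*}+2Th^2\le58Th^2$. Lemma A.9(b), (A.10), and (A.6) then give

$$
\sum_{t<T_*}R_t^2\le128\cdot58\,\beta^2Th^2+96\beta s_0^2\le2^{13}\frac{\beta\Delta_0}L .
$$

Finally, $A_t^2\le4\lambda^2R_t^2=2^{12}L^2R_t^2/\gamma^2$. This proves (A.2). ∎

**Interpretation of the bound.** At age $k$, the proof uses only uploads whose range exceeds about $k\tau$. A client is thus represented in a number of rounds proportional to its gradient norm. This is why no variance bound is needed along the trajectory. Local training causes only a relative error, which the margin absorbs, so $\eta_l$ need not decay with $T$.

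#### A.2.3 Average gradient-norm bound

A constant server learning rate gives a bound of the same form as [1, Corollary A.10], with sampled clients and without the drift term.

**Corollary A.10 (Constant learning rate).** *Replace (4.4) by $\eta_t=\eta>0$, and take $\alpha=1$ in the definition of $\omega$. With probability at least $1-\delta$,*

$$
\frac1T\sum_{t<T_*}A_t\le\frac{4\Delta_0}{\gamma\eta T}+\frac{4\omega L\eta}\gamma .
$$

*Proof.* Here $M_t=\eta$ for $t<T_*$. Apply Lemma A.8 with $\tau=2\eta$ for every $t<T$. The integral estimate in Step 2 gives $Z_{T_*}\le L\omega T\eta^2+\gamma\sigma_0^2/(32L)$. Substitute this into (A.11). ∎

### A.3 Cache size and initial gap

**Proposition A.11 (Cache size).** *In every round of Algorithm 1, $|\mathcal C_t|\le m+12B\lceil\log_2T\rceil$.*

*Proof.* In each round, call the $B$ entries of highest priority *leading*, breaking ties arbitrarily. If there are fewer than $B$ entries, all are leading. Every other entry has priority at most that round's learning rate.

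Consider an entry of $\mathcal C_t$ with range $r$ that was drawn $k\ge1$ rounds ago. It had ages $1,\dots,k$ in the preceding rounds. Let $J$ be the set of these ages at which it was not leading. Then

$$
r>\ell_t-\ell_{t-k}\ge r\sum_{a\in J}1/a.
$$

If it was leading in $p$ of those rounds, it follows that $\sum_{a=p+1}^k1/a<1$. Hence $p\ge1$ and $p+1>(k+1)/e$, so $p\ge k/6$.

Each entry with $2^b\le k<2^{b+1}$ has thus occupied at least $2^b/6$ of the at most $2^{b+1}B$ leading positions in the last $2^{b+1}$ rounds. There are at most $12B$ such entries. Sum over $b$ and add the $m$ current draws. ∎

**Proposition A.12 (Initial gap).** *If $\mu\ge\gamma$ everywhere, or if all $f_i\ge0$ and $F^\star=0$, then $\Delta_0\le3\Delta$.*

*Proof.* In the second case, use the standard inequality $\|\nabla f_i\|^2\le2Lf_i$.

In the first case, $\|\nabla F\|\ge\gamma\sum_i\rho_i\|\nabla f_i\|$ everywhere. Put $a_i=\|\nabla f_i(\theta_0)\|$. From $\theta_0$, take $n$ normalized gradient steps on $F$ of length $\eta=\max_ia_i/(Ln)$, staying in place at stationary points. Smoothness gives

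$$
\Delta\ge\gamma\eta\sum_{k<n}\sum_i\rho_i(a_i-Lk\eta)_+-\frac{nL\eta^2}2.
$$

As $n\to\infty$, the right side tends to $\gamma\sigma_0^2/(2L)$. ∎

## B Additional discussion

### B.1 Optimality of the rate

Call a federated method *zero-respecting* if it starts at $0$ and obeys two rules:

- The server's model uses only coordinates that were nonzero in a gradient computed in an earlier round.
- A client queries only points supported on those coordinates and on the nonzero coordinates of its own earlier gradients.

All clients may participate, and each may make any number of queries per round. CRAFT and Algorithm 1 are zero-respecting because their updates lie in the span of the uploads.

**Proposition B.1 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $L,\Delta>0$, $0<\gamma\le1/4$, and $T\ge\gamma^{-2}$. There are two equally weighted, nonnegative, $L$-smooth losses with $F(0)\le\Delta$ and $\mu\ge\gamma$ everywhere, on which every zero-respecting method has*

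$$
A_t^2\ge\frac{cL\Delta}{\gamma^2T}\quad\text{and}\quad\|\nabla F(\theta_t)\|^2\ge\frac{cL\Delta}T\qquad\text{for all }t<T.
$$

*Proof.* Fix smooth nondecreasing functions $\Psi:\mathbb R\to[0,1]$ and $\Phi:\mathbb R\to[0,3]$ with compactly supported derivatives. Require $\Psi=0$ on $(-\infty,1/2]$, $\Psi=1$ on $[1,\infty)$, and $\Phi'\ge1$ on $[-1,1]$. For $x\in\mathbb R^T$, set $x_0=1$ and define the links

$$
\chi_j(x)=\Psi(-x_{j-1})\Phi(-x_j)-\Psi(x_{j-1})\Phi(x_j)\quad(1\le j\le T),
$$

$$
\chi_{T+1}(x)=-\int_0^{x_T}\min\{|s|,1\}\,ds.
$$

Let $H_1$ and $H_2$ be the sums of the odd and even links. For an absolute constant $C$, each $\nabla H_i$ is $C$-Lipschitz and has norm at most $C\sqrt T$. If $x_T=0$, then $|H_i(x)|\le3T$.

All partial derivatives of all links are nonpositive. If $j$ is the first index with $|x_j|<1$, then $\partial_j\chi_j\le-1$. If there is no such index, then $\partial_T\chi_{T+1}=-1$. Thus $\max_i\|\nabla H_i(x)\|\ge1$ for every $x$.

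Add one coordinate $z$, and define

$$
\psi_i(x,z)=H_i(x)+\frac{(-1)^iz}{4\gamma},\qquad
\varphi(y)=\int_{-\infty}^y\min\Big\{1,\Big(2+\frac s{3T}\Big)_+\Big\}ds,\qquad\tilde f_i=\varphi\circ\psi_i.
$$

Then $\tilde f_i\ge0$ and $\tilde f_i(0)\le9T$. The gradient of $\tilde f_i$ is Lipschitz with constant $C+(C^2T+\gamma^{-2})/(3T)$, which is at most an absolute constant $C'$.

*Margin.* Let $a_i=\nabla\psi_i/\|\nabla\psi_i\|$. Each $\nabla\tilde f_i$ is a nonnegative multiple of $a_i$. The $x$-parts of $a_1$ and $a_2$ are coordinatewise nonpositive, so

$$
\|a_1+a_2\|\ge\big(1+(4\gamma)^{-2}\big)^{-1/2}\ge2\gamma.
$$

The unit vector along $a_1+a_2$ has inner product $\|a_1+a_2\|/2\ge\gamma$ with each $a_i$. Hence $\mu\ge\gamma$.

*Progress per round.* The gradient of link $j$ vanishes when $x_{j-1}=0$. Suppose a round begins with only $z,x_1,\dots,x_p$ available. Only the owner of link $p+1$ can discover $x_{p+1}$, and that client does not own link $p+2$. So each round reveals at most one new $x$-coordinate, and $x_T=0$ at all iterates with $t<T$.

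At these iterates, at least one $\psi_i$ is at least $-3T$, where $\varphi'=1$. That client's gradient has norm at least $1/(4\gamma)$.

*Scaling.* Set $f_i(\theta)=(Lb^2/C')\tilde f_i(\theta/b)$ with $b^2=C'\Delta/(9TL)$. These losses are $L$-smooth, satisfy $F(0)\le\Delta$, and give $A_t\ge Lb/(8C'\gamma)$. This proves the first bound with $c=1/(576C')$. The second follows from $\|\nabla F(\theta_t)\|\ge\gamma A_t$. ∎

On this instance $\Delta_0\le3\Delta$. The bound (4.5) on $\frac1T\sum_tA_t^2$ is therefore optimal up to an absolute constant when $m\ge\gamma^{-2}\log(2mT/\delta)$. For a fixed margin, it is optimal up to a logarithm for every $m\ge1$.

### B.2 Divergence of CRAFT under partial participation

The theorem of [1] does not extend to sampled clients without a change to the algorithm.

**Proposition B.2 (Sampled CRAFT can diverge).** *For every $m\ge2$, there is a problem in $\mathbb R^3$ that satisfies the hypotheses of [1, Theorem A.4] under full participation and has the following property. With $m$ draws per round, full-vector CRAFT with unit-normalized updates satisfies $F(\theta_t)\to\infty$ and $\liminf_t\|\nabla F(\theta_t)\|>0$ almost surely, for all constant learning rates $\eta_g,\eta_l>0$.*

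*Proof.* Take $N=2m+1$ equally weighted clients with losses $f_i(\theta)=\log(1+e^{\langle a_i,\theta\rangle})$. Put $\varepsilon=1/(10m)$. Give $m$ clients the vector $a_+$, give $m$ clients $a_-$, and give the last client $a_*$, where

$$
a_\pm=\big(\varepsilon,\pm\sqrt{1-\varepsilon^2},0\big),\qquad a_*=(-1,0,1)/\sqrt2 .
$$

The losses are smooth and nonnegative, with bounded gradients. Client $i$ always uploads a positive multiple of $a_i$. The three vectors are linearly independent, and all participants have the same target. Every alignment system is therefore feasible. Since the reference has norm at most one, the CRAFT updates are uniformly bounded.

Under sampling, CRAFT renormalizes the targets over the participants, so the common target lies in $[1/m,1]$. Call a round *mixed* if it contains both $a_+$ and $a_-$ but not $a_*$. Rounds are mixed independently, each with the same probability $p\ge(1-m/N)/2\ge1/4$.

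In a mixed round, the first coordinate of the update $g_t$ is at least $1/(m\varepsilon)=10$. Its third coordinate equals that of the reference. Hence $\langle a_*,g_t\rangle\le-9/\sqrt2$.

In any other round, either $a_*$ is present and $\langle a_*,g_t\rangle\le1$, or there is only one distinct constraint and $\|g_t\|\le\sqrt2$. The strong law of large numbers gives

$$
\limsup_{n\to\infty}\frac1n\sum_{t<n}\langle a_*,g_t\rangle\le-\frac9{4\sqrt2}+\frac{3\sqrt2}4<0\qquad\text{almost surely}.
$$

Thus $\langle a_*,\theta_t\rangle\to\infty$. The last client's loss diverges, and the third coordinate of $\nabla F(\theta_t)$ tends to $1/(\sqrt2N)$. ∎

This example has a constant positive margin everywhere. With $\gamma$ equal to that margin and $\eta_l$ satisfying (A.1), CARE never stops on it and satisfies (4.5).
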